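# Instrument strength and optimal estimation in high-dimensional instrumental-variables regression with a nonparametric outcome model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental-variables methods for many treatments usually take the outcome to be linear in the treatments. They measure the strength of the instruments by a sparse eigenvalue $\kappa$ of the covariance matrix of the first-stage regression functions. We show that the same number governs every nonparametric outcome model. In the triangular model with first-stage errors independent of the instruments, and under Poincaré-type regularity, the instruments account for at least a fraction $c\kappa$ of the variance of every sparse function of the treatments, however rough. The constant $c$ does not depend on any dimension, and no order, Jacobian rank or completeness condition is needed. We then construct an estimator that never estimates the control function. It satisfies an oracle inequality in which the first-stage error enters only at second order. For sparse additive, single-index and fully nonparametric outcome models with more treatments than observations, it attains the minimax rates of regression without confounding. The oracle inequality extends to discrete instruments such as genotypes, with an extra term whose order cannot be improved.

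## 1 Introduction

Instrumental variables allow causal effects to be estimated when the treatments and the outcome share unmeasured causes. In genetical genomics, the treatments are the expression levels of thousands of genes, the instruments are genetic markers, and few genes are expected to affect the trait. There is a developed theory for this regime under a linear outcome equation (Lin et al., 2015; Zhu, 2018; Gold et al., 2020; Belloni et al., 2022). Niu, Gu and Li (2022) let the treatments depend on the instruments through sparse additive models $x=F(z)+\varepsilon$. They retain the linear outcome and measure instrument strength by a restricted eigenvalue of $\Sigma_F=\mathrm{cov}\{F(z)\}$. They leave high-dimensional additive and single-index outcome models as an open problem.

The low-dimensional literature suggests that such models should require much more than an eigenvalue of $\Sigma_F$. If the outcome error is only mean independent of the instruments, identification rests on completeness (Newey and Powell, 2003). The problem is then ill posed, and Gaussian first-stage errors put it in the regime of logarithmic rates (Chen and Reiss, 2011). The control function model of Newey, Powell and Vella (1999) avoids this, and gives ordinary regression rates in fixed dimension; see also Ozabaci et al. (2014) and Sunada (2026). Fan et al. (2023) allow high-dimensional covariates with one treatment.

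Two obstacles separate these results from the case of many treatments. One is that relevance is usually expressed through the rank of the Jacobian of $F$ (see also Han, 2020), or assumed as a lower bound on a joint density or a sieve Gram matrix. The rank and density conditions require as many instruments as treatments, and none of the three says how the constants behave as the dimension grows. Identification with fewer instruments is known to be possible (Newey et al., 1999; Gunsilius, 2023), but it does not by itself give a rate. The other obstacle is that the control function depends on all $p$ first-stage errors, so it cannot be estimated nonparametrically when $p$ exceeds the sample size.

This paper removes both obstacles. Firstly, we prove that the strength of the instruments for arbitrary functions of the treatments is equivalent to their strength for linear functions, with dimension-free constants (Theorem 1). Secondly, we give an estimator that bypasses the control function, and prove an oracle inequality that accepts any first-stage estimator (Theorem 2). Thirdly, we determine the minimax rates for additive, single-index and fully nonparametric sparse outcome models (Theorems 3 and 4). Lastly, we quantify the cost of discrete instruments (Theorem 5). Our exogeneity condition is of the control function type. It is stronger than the mean independence used by Niu et al. (2022), and an example in Section 2 shows that mean independence would not suffice.

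Several tools are borrowed. The proof of Theorem 1 uses the construction of Stein kernels by Courtade, Fathi and Pananjady (2019). It also uses a duality argument of Nečas–Lions type that is familiar from hypocoercivity (Cao et al., 2023). The closest inequalities we know of concern scalar sums of identically distributed variables (Dembo et al., 2001; Johnson and Barron, 2004). The estimator combines residualization (Robinson, 1988), recentering by reassigned instruments (Borusyak and Hull, 2023), orthogonalization (Chernozhukov et al., 2018), and selection by pairwise tests (Baraud et al., 2017).

## 2 The instrumental-variables model with a nonparametric outcome

Let $(y_i,x_i,z_i)$, $i=1,\ldots,n$, be independent copies of $(y,x,z)\in\mathbb R\times\mathbb R^p\times\mathbb R^q$, where
$$
y=g_0(x)+\eta,\qquad x=F(z)+\varepsilon,\qquad F_\ell(z)=\sum_{j=1}^q f_{j\ell}(z_j)\quad(\ell=1,\ldots,p).\tag{1}
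$$
The variables $\eta$, $\varepsilon$ and $F(z)$ have mean zero. The causal function $g_0$ is *$s$-sparse*, meaning that it depends on at most $s$ unknown treatments. Additivity of $F$ is used only to estimate the first stage.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|$ for the $L^2$ norm of a random variable. For a function of the treatments, $\|g\|=\|g(x)\|$ and $\mathrm{var}(g)=\mathrm{var}\{g(x)\}$. A subscript $S$ selects the coordinates in $S$, and $\partial_\theta$ is the derivative in the direction $\theta$.

**Assumption 1.** The error $\varepsilon$ is independent of $z$, and $E(\eta\mid z,\varepsilon)=h(\varepsilon)$ for some function $h$.

This holds whenever $(\eta,\varepsilon)$ is independent of $z$, as in the simulations of Niu et al. (2022). The control function $h$ may depend on all $p$ errors. Define
$$
\bar g(e)=Eg\{F(z)+e\},\qquad Tg=g(x)-\bar g(\varepsilon).
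$$
Then $\|Tg\|^2=E\,\mathrm{var}\{g(x)\mid\varepsilon\}$ is the part of the variance of $g(x)$ that the instruments produce while the errors are held fixed. Since $F(z)=E(x\mid z)$, the law of the data determines
$$
E(y\mid z,\varepsilon)-E(y\mid\varepsilon)=Tg_0.\tag{2}
$$
The natural measures of instrument strength for the nonparametric and the linear model are therefore
$$
\lambda=\inf_{g}\frac{\|Tg\|^2}{\mathrm{var}(g)},\qquad \kappa=\min_{\theta}\theta^{\rm T}\Sigma_F\theta .
$$
Here $g$ ranges over all nonconstant square-integrable $2s$-sparse functions, and $\theta$ over unit vectors with at most $2s$ nonzero entries. Assumption 4 of Niu et al. (2022) implies that $\kappa$ is at least half of their restricted eigenvalue.

Mean independence alone would not make $\kappa>0$ sufficient. Let $z$ be uniform on $[-1,1]$, $F(z)=(z,z^2-1/3)^{\rm T}$ and $\varepsilon\sim N(0,I_2)$. Then $\kappa>0$, but $E(x_2-x_1^2\mid z)$ is constant.

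To construct the estimator, split the sample into three parts $I_0,I_1,I_2$ of size $m=\lfloor n/3\rfloor\ge2$. Let $\widehat F$ be any estimator of $F$ computed from $I_0$, and put
$$
\widehat\varepsilon_i=x_i-\widehat F(z_i),\qquad x_{ij}=\widehat\varepsilon_i+\widehat F(z_j).
$$
The vector $x_{ij}$ estimates the treatments that unit $i$ would have received with the instruments of unit $j$. For $i\in I_1$ and a differentiable function $f$, define
$$
\widehat T_if=f(x_i)-\frac1{m(m-1)}\sum_{j,k\in I_2,\ j\ne k}\big\{f(x_{ij})+\nabla f(x_{ij})^{\rm T}(\widehat\varepsilon_j-\widehat\varepsilon_k)\big\}.
$$
The gradient term cancels the first-order effect of the error in $\widehat F$. Two candidates $g$ and $g'$ are compared through
$$
\Phi(g,g')=\frac1m\sum_{i\in I_1}\Big\{y_i-\frac{g(x_i)+g'(x_i)}2\Big\}\widehat T_i(g'-g),
$$
which estimates $\{\|T(g-g_0)\|^2-\|T(g'-g_0)\|^2\}/2$.

Let $\mathcal G_s(B)$ consist of the twice continuously differentiable $s$-sparse functions for which $|g|$, $|\nabla g|$ and $\|\nabla^2g\|_{\rm op}$ are bounded by $B$. Given a finite set $\mathcal G\subset\mathcal G_s(B)$, the estimator is
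$$
\widetilde g\in\mathop{\arg\min}_{g\in\mathcal G}\max_{g'\in\mathcal G}\Phi(g,g'),\qquad \widehat g=\widetilde g+\widehat c,\tag{3}
$$
where $\widehat c$ is the average of $y_i-\widetilde g(x_i)$ over $I_1$, truncated to $[-2B,2B]$.

## 3 Non-asymptotic analysis

The Poincaré constant $C_P(v)$ of a random vector $v$ is the smallest $C$ such that $\mathrm{var}\,\psi(v)\le C\,E|\nabla\psi(v)|^2$ for all $C^1$ functions $\psi$ with bounded gradient. It can be finite when $v$ has no density, for instance when $v$ lies on a curve.

**Assumption 2.** For $|S|\le3s$, the vector $\varepsilon_S$ has a density $\exp(-U_S)$ with $U_S$ smooth, $\|\nabla^2U_S\|_{\rm op}\le\Lambda$, and $C_P(\varepsilon_S)\le\sigma^2$.

**Assumption 3.** For $|S|\le2s$, $C_P\{F_S(z)\}\le\nu^2$.

For Gaussian errors, Assumption 2 says that the sparse eigenvalues of $\mathrm{cov}(\varepsilon)$ lie in $[\Lambda^{-1},\sigma^2]$. Assumption 3 holds with $\nu^2=C_P(z)L_F^2$ if $F$ is $C^1$ and each $F_S$ is $L_F$-Lipschitz. The constant $C_P(z)$ is bounded uniformly in $q$ for independent instruments with densities bounded above and below on an interval. It is also bounded for Gaussian instruments whose covariance matrix has bounded norm. If $|f_{j\ell}'|\le C_0$, each treatment has at most $r$ instruments, and each instrument affects at most $r'$ treatments in $S$, then $L_F^2\le C_0^2rr'$.

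Our main result is an inequality for sums of independent random vectors.

**Theorem 1.** *Let $w$ and $\varepsilon$ be independent centered random vectors in $\mathbb R^k$ with $\mathrm{cov}(w)\succeq\kappa I$, $\kappa>0$, $C_P(w)\le\nu^2$ and $C_P(\varepsilon)\le\sigma^2$. Suppose $\varepsilon$ has a density $e^{-U}$ with $U$ smooth and $\Lambda_-I\preceq\nabla^2U\preceq\Lambda_+I$, and put $\chi=1+(\Lambda_+-\Lambda_-)\sigma^2$. Then every $g$ with $Eg(w+\varepsilon)^2<\infty$ satisfies*
$$
\mathrm{var}\,g(w+\varepsilon)\le\bigg[1+\bigg\{\frac{\sigma}{\sqrt\kappa}+\sqrt{\chi\Big(\frac{\nu^2}\kappa-1\Big)}\bigg\}^2\bigg]\,E\,\mathrm{var}\{g(w+\varepsilon)\mid\varepsilon\}.\tag{4}
$$

Equivalently, the maximal correlation between $\varepsilon$ and $w+\varepsilon$ is bounded away from one, uniformly in $k$. The constant in (4) is attained by linear $g$ when $w\sim N(0,\kappa I)$ and $\varepsilon\sim N(0,\sigma^2I)$.

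**Corollary 1.** *Under Assumptions 1–3,*
$$
\frac{\kappa}{2\sigma^2+2(1+2\Lambda\sigma^2)\nu^2}\le\lambda\le\Lambda\kappa.\tag{5}
$$
*If $\kappa>0$, then $g_0$ is identified among all square-integrable $s$-sparse functions. If $\kappa=0$, identification fails already for linear $s$-sparse functions.*

The nonparametric problem is thus as well conditioned as the linear one. Niu et al. (2022) need a restricted eigenvalue condition for $\Sigma_F$, and no further relevance condition is needed for spline bases, interactions or index functions of the treatments.

For estimation we add a condition on the outcome error.

**Assumption 4.** $E\{\exp(|\eta|/B)\mid z,\varepsilon\}\le2$. Moreover, for $|S|\le2s$, every unit vector $\theta\in\mathbb R^S$, and every bounded $C^2$ function $\psi$ with bounded derivatives,
$$
\big|E\{\eta\,\partial_\theta^k\psi(\varepsilon_S)\}\big|\le B\|\psi(\varepsilon_S)\|\qquad(k=1,2).\tag{6}
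$$

Condition (6) leaves the form of the confounding free if the treatments contain some idiosyncratic noise. Suppose $\varepsilon=\varepsilon^{\rm c}+\sigma_0\zeta$, where $\zeta\sim N(0,I)$ is independent of $(\eta,\varepsilon^{\rm c})$ and the dependence between $\eta$ and $\varepsilon^{\rm c}$ is arbitrary. Gaussian integration by parts bounds the left side of (6) by $\sqrt2\,\sigma_0^{-k}\|\eta\|\,\|\psi(\varepsilon_S)\|$. Assumption 2 also holds if each $\varepsilon_S^{\rm c}$ is Gaussian with bounded covariance, or is bounded (Bardet et al., 2018).

A Gaussian $\eta$ that is correlated with $\varepsilon$ can violate the conditional tail bound. Truncating it at $2\|\eta\|\sqrt{\log n}$ changes the sample with probability at most $2/n$. So when the errors have the form above and are independent of $z$, that case is covered with $B^2$ of order $\log n$.

We measure the first-stage error by
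$$
\delta=\max_{|S|\le2s}\sup_z|\widehat F_S(z)-F_S(z)|.
$$

**Theorem 2.** *Suppose Assumptions 1–4 hold, $\kappa>0$ and $g_0\in\mathcal G_s(B)$. For every finite $\mathcal G\subset\mathcal G_s(B)$ and $t\ge1$, with probability at least $1-e^{-t}$ given the data in $I_0$, the estimator (3) satisfies*
$$
\|\widehat g-g_0\|^2\le\frac C\kappa\bigg\{\min_{g\in\mathcal G}\mathrm{var}(g-g_0)+B^2\,\frac{\log|\mathcal G|+t}n\bigg\}+\frac{CB^2\delta^4}{\kappa^2},\tag{7}
$$
*where $C$ depends only on $\sigma$, $\Lambda$ and $\nu$.*

The expression in braces is the usual oracle bound for regression without confounding. Endogeneity costs the factor $1/\kappa$, as it does in the linear model. The first-stage error enters the squared loss through $\delta^4$, so for fixed $\kappa$ it is negligible once $\delta=O(n^{-1/4})$. By comparison, the squared-error bound in Theorem 2 of Niu et al. (2022) is proportional to their bound on the squared first-stage error, even though the outcome there is linear.

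## 4 Minimax rates

Let $\mathcal H^\alpha(D)$ be the unit Hölder ball on $D$. Its members have continuous partial derivatives of order at most $\lfloor\alpha\rfloor$ bounded by one. For noninteger $\alpha$, the derivatives of order $\lfloor\alpha\rfloor$ are also $(\alpha-\lfloor\alpha\rfloor)$-Hölder with constant one. Fix $\alpha\ge2$ and $B\ge1$. We consider the members of $\mathcal G_s(B)$ of three forms, each with a rate $\mathcal R(n)$.

**(a) Fully nonparametric.** Here $g(x)=G(x_S)$ with $|S|=s$ and $G\in\mathcal H^\alpha(\mathbb R^s)$, and
$$\mathcal R(n)=n^{-2\alpha/(2\alpha+s)}+s\log(ep/s)/n.$$

**(b) Additive.** Here $g(x)=\sum_{\ell\in S}G_\ell(x_\ell)$ with $|S|=s$ and $G_\ell\in\mathcal H^\alpha(\mathbb R)$, and
$$\mathcal R(n)=s\,n^{-2\alpha/(2\alpha+1)}+s\log(ep/s)/n.$$

**(c) Single-index.** Here $g(x)=G(\theta^{\rm T}x)$ with $G\in\mathcal H^\alpha(\mathbb R)$ and $\theta$ a unit vector with at most $s$ nonzero entries. We assume $p/s\ge n^{c_0}$ for a fixed $c_0>0$, and
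$$\mathcal R(n)=n^{-2\alpha/(2\alpha+1)}+s\log(ep/s)/n.$$

These are the familiar rates for regression without confounding (compare Stone, 1982; Raskutti et al., 2012; Yang and Tokdar, 2015). The constants in this section do not depend on $n$, $p$, $q$ or $\kappa$. They depend on $s$ only in case (a).

**Assumption 5.** Each $z_j$ takes values in $[-1,1]$, and its law dominates $\rho$ times Lebesgue measure there, where $\rho>0$. Each $F_\ell$ has at most $r$ nonzero components, all in $C_0\mathcal H^d([-1,1])$ with $d>3/2$. For $|J|\le2r$ and bounded functions $a_j$,
$$\mathrm{var}\sum_{j\in J}a_j(z_j)\ge\rho\sum_{j\in J}\mathrm{var}\,a_j(z_j).$$

This is a basis-free counterpart of Assumptions 1–3 of Niu et al. (2022). We treat $r$, $d$, $\rho$ and $C_0$ as constants, and write
$$
\gamma=\frac{2d}{2d+1},\qquad e_n=n^{-\gamma}+\frac{\log(npq)}n.
$$

**Lemma 1.** *Under Assumptions 1, 2 and 5, there is an estimator $\widehat F$ such that $\delta^4\le Cs^2e_n^{2\gamma}$ with probability at least $1-1/n$.*

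**Theorem 3.** *Suppose Assumptions 1–5 hold and $\kappa>0$. For each of the classes (a)–(c) there is a finite set $\mathcal G$ such that, uniformly over $g_0$ in the class, the estimator (3) satisfies*
$$
E\|\widehat g-g_0\|^2\le C\bigg\{\frac{\mathcal R(n)}\kappa+\frac{s^2e_n^{2\gamma}}{\kappa^2}\bigg\}.
$$

Since $\gamma>3/4$, the second term is dominated by the first when, for example, $\kappa$ is fixed, $s\le n^{1/8}$ and $\log(pq)\le n^{1/4}$. This is so however smooth $g_0$ is relative to $F$.

**Theorem 4.** *Let $0<\kappa\le1/3$, $q=p\ge8s$ and $s\mathcal R(n\kappa)\le1$. There are a first stage $F$ and a law of $(z,\varepsilon)$ with strength $\kappa$ that satisfy Assumptions 2, 3 and 5 with $\sigma=\Lambda=\nu=r=C_0=1$ and $\rho=3\kappa/2$, and for which each of the classes (a)–(c) obeys*
$$
\inf_{\check g}\sup E\|\check g-g_0\|^2\ge c\,\mathcal R(n\kappa).
$$
*The infimum is over all estimators, which may use $F$ and the law of $(z,\varepsilon)$. The supremum is over $g_0$ in the class and over errors $\eta$ satisfying Assumptions 1 and 4.*

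For fixed $\kappa$, and in the regime described after Theorem 3, the minimax rate is therefore $\mathcal R(n)$, with no logarithmic gap. For vanishing $\kappa$, the selection term $s\log(ep/s)/(n\kappa)$ is the same in both bounds.

The upper bound requires no order condition, and it remains informative with very few instruments. Let $q=1$ and let $z$ be uniform on $[-1,1]$. Take a nonzero smooth function $b$ supported in $(0,1)$ with integral zero, and set
$$
F_\ell(z)=K^{-d}\sum_{a=0}^{K-1}\omega_{a\ell}\,b(Kz-a),
$$
where $\omega$ is a $K\times p$ matrix of signs and $K=\lceil Cs\log(ep/s)\rceil$. Then $\Sigma_F$ is proportional to $K^{-2d}\omega^{\rm T}\omega/K$. For most sign matrices, the $2s$-sparse eigenvalues of $\omega^{\rm T}\omega/K$ are at least $1/2$ (Baraniuk et al., 2008), so $\kappa\ge cK^{-2d}$. Also $|F_S'|\le C\sqrt s\,K^{1-d}\le C$, so Assumptions 3 and 5 hold. With fixed $s$ and polynomially many treatments, this one instrument gives the rates $\mathcal R(n)$ up to a power of $\log n$.

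## 5 Discrete instruments

Genotypes take three values, so Assumption 3 fails for them. It is enough, however, for the first stage to be close in distribution to a vector that satisfies the assumption.

**Theorem 5.** *In Theorem 2, replace Assumption 3 by the following condition. For each $|S|\le2s$, the vector $F_S(z)$ can be coupled with a vector $\widetilde w$ that has the same mean and covariance, with $C_P(\widetilde w)\le\nu^2$ and $E|F_S(z)-\widetilde w|^4\le\delta_0^4$. Then (7) holds with $\delta^4+\delta_0^4$ in place of $\delta^4$.*

*The order of the new term cannot be improved. For every $r$ there is a design with one treatment, $r$ independent genotypes, $\kappa=\nu=\sigma=\Lambda=B=1$ and $\delta_0^4\le Cr^{-2}$, in which every estimator has worst-case risk at least $cr^{-2}$ over a two-element class, at every sample size.*

One may always take $\widetilde w$ to be Gaussian, with $\nu^2$ the largest $2s$-sparse eigenvalue of $\Sigma_F$. Then $\delta_0$ is the error of the normal approximation to $F_S(z)$ in the Wasserstein distance of order four. For fixed $s$ and $\nu$ and independent genotypes, the central limit theorem shows that $\delta_0$ tends to zero with the largest effect of a single marker.

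## 6 Discussion

In the triangular model (1), the eigenvalue that measures instrument strength for a linear outcome also measures it for an arbitrary one. As a result, sparse nonparametric causal functions of many treatments can be estimated at the rates available in a randomized experiment.

Three questions remain open. Firstly, the estimator (3) searches over a finite net and is not computable in polynomial time. A convex version for additive outcomes would be useful. Secondly, when $\kappa\to0$, the smoothness terms in Theorems 3 and 4 carry different powers of $\kappa$, and we have not closed this gap. Thirdly, we have not constructed confidence intervals. By (5), every $L^2$-bounded linear functional on a fixed set of treatments has a square-integrable instrument. Estimating that instrument after selecting the treatments requires further work.

## Appendix

Unless stated otherwise, $C$ and $c$ in Sections A–C are positive constants that depend only on $\sigma$ and $\Lambda$ and may change from line to line. When $\varepsilon$ has density $e^{-U}$, put
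$$
\nabla^*V=-\mathrm{div}\,V+\nabla U^{\rm T}V,\qquad L\varphi=\nabla^*\nabla\varphi.
$$
Thus $E(\nabla\psi^{\rm T}V)=E(\psi\,\nabla^*V)$ for smooth compactly supported vector fields $V$, with all functions evaluated at $\varepsilon$.

### Appendix A: some useful lemmas

**Lemma 2** (Bernstein's inequality; Pinelis and Sakhanenko, 1986). *Let $X_1,\ldots,X_m$ be independent elements of a Euclidean space with $m^{-1}\sum_iE|X_i|^k\le k!\,v^2b^{k-2}$ for all $k\ge2$. With probability at least $1-2e^{-u}$,*
$$
\Big|\frac1m\sum_i(X_i-EX_i)\Big|\le C\big(v\sqrt{u/m}+bu/m\big),
$$
*where $C$ is an absolute constant.*

For real variables this bound comes from the moment generating function. It therefore extends to convex combinations of such averages, and hence to U-statistics (Hoeffding, 1963, Section 5).

We also use the fact that a centered real variable with Poincaré constant at most $\sigma^2$ has $k$th absolute moment at most $k!(C\sigma)^k$, with $C$ absolute (Bobkov and Ledoux, 1997).

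**Lemma 3.** *Let $\varepsilon$ be as in Theorem 1, let $\theta$ be a unit vector, and let $\varphi\in C_c^\infty(\mathbb R^k)$.*

1. *$E(\partial_\theta U)^2\le\Lambda_+$ and $E(\partial_\theta U)^4\le3\Lambda_+^2$.*
2. *The functions $L\varphi$ are dense among the centered square-integrable functions of $\varepsilon$.*
3. *$E|\nabla\varphi|^2\le\sigma^2\|L\varphi\|^2$.*
4. *If $N$ is a random matrix independent of $\varepsilon$, then $\|\nabla^*(N\nabla\varphi)\|^2\le\chi\,\|EN^{\rm T}N\|_{\rm op}\|L\varphi\|^2$.*

*Proof.* The vector $\varepsilon$ has moments of all orders, and $\nabla U$ grows at most linearly. Hence $E\partial_\theta\psi=E(\psi\,\partial_\theta U)$ whenever $\psi$ and $\nabla\psi$ grow polynomially. Taking $\psi=\partial_\theta U$ and $\psi=(\partial_\theta U)^3$ gives part 1.

For part 2, let $v\in L^2$ be orthogonal to every $L\varphi$. By elliptic regularity, $v$ is smooth and $Lv=0$. For $\zeta\in C_c^\infty$, the identity $E(\zeta^2vLv)=0$ and the Cauchy–Schwarz inequality give $E(\zeta^2|\nabla v|^2)\le4E(v^2|\nabla\zeta|^2)$. Letting $\zeta\uparrow1$ with $\sup|\nabla\zeta|\to0$ shows that $v$ is constant.

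Part 3 follows from $E|\nabla\varphi|^2=\mathrm{cov}(\varphi,L\varphi)\le\sigma(E|\nabla\varphi|^2)^{1/2}\|L\varphi\|$.

For part 4, the commutation rule $\partial_i\nabla^*V=\nabla^*\partial_iV+(\nabla^2U\,V)_i$ and two integrations by parts yield
$$
E(\nabla^*V)^2=E\,\mathrm{tr}\{(\nabla V)^2\}+E(V^{\rm T}\nabla^2U\,V).\tag{8}
$$
Apply (8) to $V=N\nabla\varphi$ for fixed $N$, bound the trace by the squared Frobenius norm, and average over $N$. This gives
$$
\|\nabla^*(N\nabla\varphi)\|^2\le\|EN^{\rm T}N\|_{\rm op}\big(E\|\nabla^2\varphi\|_{\rm F}^2+\Lambda_+E|\nabla\varphi|^2\big).
$$
By (8) with $V=\nabla\varphi$, we have $E\|\nabla^2\varphi\|_{\rm F}^2\le\|L\varphi\|^2-\Lambda_-E|\nabla\varphi|^2$. Part 3 completes the proof. ∎

**Lemma 4.** *Suppose Assumption 2 holds. Let $\psi$ be a $2s$-sparse $C^2$ function with $|\nabla\psi|\le2$ and $\|\nabla^2\psi\|_{\rm op}\le2$. For every vector $v$ and unit vector $\theta$, with $A=\|\psi(\varepsilon)\|+|v|^2$,*
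$$
\|\partial_\theta\psi(\varepsilon+v)\|^2\le CA,\qquad\|\psi(\varepsilon+v)-\psi(\varepsilon)\|^2\le C|v|^2A,\qquad\|\psi(\varepsilon+v)\|\le CA.
$$

*Proof.* Integrating by parts in the coordinates on which $\psi$ depends,
$$
E(\partial_\theta\psi)^2=E\{\psi\,(\partial_\theta U\,\partial_\theta\psi-\partial_\theta^2\psi)\}\le2(\sqrt\Lambda+1)\|\psi(\varepsilon)\|.
$$
A shift by $v$ changes $\partial_\theta\psi$ by at most $2|v|$, which gives the first bound. Integrating it along the segment from $0$ to $v$ gives the second. The third follows from the second because $|v|^2\le A$. ∎

**Lemma 5.** *Suppose Assumption 2 holds. Let $b$ and $\psi$ be bounded $C^2$ functions with bounded derivatives that together depend on at most $3s$ coordinates. If $|b|$, $|\nabla b|$ and $\|\nabla^2b\|_{\rm op}$ are at most $A$, then for every unit vector $\theta$,*
$$|E\{b(\varepsilon)\,\partial_\theta^k\psi(\varepsilon)\}|\le CA\|\psi(\varepsilon)\|\qquad(k=1,2).$$

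*Proof.* Integration by parts gives
$$
E(b\,\partial_\theta\psi)=E\{\psi\,(b\,\partial_\theta U-\partial_\theta b)\},
$$
$$
E(b\,\partial_\theta^2\psi)=E\big[\psi\,\{\partial_\theta^2b-2\,\partial_\theta b\,\partial_\theta U+b\,(\partial_\theta U)^2-b\,\partial_\theta^2U\}\big].
$$
Apply the Cauchy–Schwarz inequality and part 1 of Lemma 3. ∎

**Lemma 6.** *Suppose Assumptions 1–3 hold. If $|S|\le s$ and $f(x)=\sum_{\ell\in S}a_\ell(x_\ell)$, where the $a_\ell$ are bounded $C^1$ functions with bounded derivatives, then*
$$\mathrm{var}(f)\le(1+2\Lambda\sigma^2)(1+\Lambda\nu^2)\sum_{\ell\in S}Ea_\ell(x_\ell)^2.$$

*Proof.* Work in $\mathbb R^S$, put $w=F_S(z)$ and $\chi=1+2\Lambda\sigma^2$, and let $\mathbf e_\ell$ be the coordinate vectors. Apply part 4 of Lemma 3 to $N=|S|^{1/2}\mathbf e_\ell\mathbf e_\ell^{\rm T}$ with $\ell$ uniform on $S$. This gives $\sum_\ell\|\nabla^*(\mathbf e_\ell\,\partial_\ell\varphi)\|^2\le\chi\|L\varphi\|^2$. Hence
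$$
E\{f(x)L\varphi(\varepsilon)\mid w\}=\sum_\ell E\{a_\ell(x_\ell)\nabla^*(\mathbf e_\ell\,\partial_\ell\varphi)\mid w\}\le\Big[\chi\sum_\ell E\{a_\ell(x_\ell)^2\mid w\}\Big]^{1/2}\|L\varphi\|.
$$
By part 2 of Lemma 3, $\mathrm{var}(f\mid w)\le\chi\sum_\ell E\{a_\ell(x_\ell)^2\mid w\}$.

The derivative of $w\mapsto E(f\mid w)$ in a unit direction $\theta$ is $\mathrm{cov}(f,\partial_\theta U\mid w)$, whose square is at most $\Lambda\,\mathrm{var}(f\mid w)$. Assumption 3 therefore gives $\mathrm{var}\,E(f\mid w)\le\Lambda\nu^2E\,\mathrm{var}(f\mid w)$. Adding the two parts of the variance proves the claim. ∎

### Section B: Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Write $\Sigma=\mathrm{cov}(w)$, $x=w+\varepsilon$, $\bar g(e)=Eg(w+e)$ and $Tg=g(x)-\bar g(\varepsilon)$. Both sides of (4) are continuous in $g$ for the $L^2$ norm, so we may assume $g\in C_c^\infty$. Since
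$$
\mathrm{var}\,g(x)=\|Tg\|^2+\mathrm{var}\,\bar g(\varepsilon),\tag{9}
$$
it suffices to bound the last term.

*Step 1: a Stein kernel for $w$.* This step follows Courtade et al. (2019). For $\theta\in\mathbb R^k$ and a $C^1$ function $\psi$ with bounded gradient, the Cauchy–Schwarz and Poincaré inequalities give
$$
\big|E\{\theta^{\rm T}\Sigma^{-1}w\,\psi(w)\}\big|\le\frac{\nu|\theta|}{\sqrt\kappa}\big\{E|\nabla\psi(w)|^2\big\}^{1/2}.
$$
The expectation on the left is therefore a bounded linear functional of $\nabla\psi(w)$. It has a unique Riesz representative in the $L^2$ closure of these gradients. The representative is linear in $\theta$, so we may write it as $M\theta$ for a matrix $M=M(w)$. Thus
$$
E\{\theta^{\rm T}\Sigma^{-1}w\,\psi(w)\}=E\{\nabla\psi(w)^{\rm T}M\theta\},\qquad E|M\theta|^2\le\nu^2|\theta|^2/\kappa.\tag{10}
$$
Taking $\psi$ linear shows that $EM=I$. Hence $N=M-I$ satisfies $EN=0$ and $\|EN^{\rm T}N\|_{\rm op}\le\nu^2/\kappa-1$.

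*Step 2: moving the derivative to $\varepsilon$.* Fix $\varphi\in C_c^\infty$. For each $e$, apply (10) with $\theta=\nabla\varphi(e)$ and $\psi=g(\cdot+e)$. Average over $e=\varepsilon$, and then integrate by parts in $\varepsilon$ for fixed $w$. Because $g(w+\varepsilon)$ has the same gradient in $w$ as in $\varepsilon$,
$$
E\{g(x)\,\nabla\varphi(\varepsilon)^{\rm T}\Sigma^{-1}w\}=E\{\nabla g(x)^{\rm T}M\nabla\varphi(\varepsilon)\}=E\big[g(x)\{L\varphi+\nabla^*(N\nabla\varphi)\}(\varepsilon)\big].
$$
Put
$$
Z=\nabla\varphi(\varepsilon)^{\rm T}\Sigma^{-1}w-\nabla^*(N\nabla\varphi)(\varepsilon).
$$
Since $w$ and $N$ are centered and independent of $\varepsilon$, we have $E(Z\mid\varepsilon)=0$. Therefore
$$
E\{\bar g(\varepsilon)L\varphi(\varepsilon)\}=E\{g(x)L\varphi(\varepsilon)\}=E\{g(x)Z\}=E(Tg\cdot Z).\tag{11}
$$

*Step 3: duality.* By part 3 of Lemma 3, the first term of $Z$ has second moment $E(\nabla\varphi^{\rm T}\Sigma^{-1}\nabla\varphi)\le\sigma^2\|L\varphi\|^2/\kappa$. Part 4 bounds the second term, and so
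$$
\|Z\|\le\Big\{\sigma/\sqrt\kappa+\sqrt{\chi(\nu^2/\kappa-1)}\Big\}\|L\varphi\|.
$$
By (11) and part 2 of Lemma 3, the standard deviation of $\bar g(\varepsilon)$ is at most the expression in braces times $\|Tg\|$. Together with (9), this proves (4). ∎

**Proof of Corollary 1.** The lower bound is trivial if $\kappa=0$. Otherwise apply Theorem 1 to $F_S(z)$ and $\varepsilon_S$ with $\chi=1+2\Lambda\sigma^2$. The constant in (4) is at most
$$1+2\sigma^2/\kappa+2\chi(\nu^2/\kappa-1)\le2(\sigma^2+\chi\nu^2)/\kappa.$$

For the upper bound, take $g(x)=\theta^{\rm T}x$ with $\theta$ attaining $\kappa$, so that $\|Tg\|^2=\kappa$. Since $E(\theta^{\rm T}\varepsilon\,\partial_\theta U)=1$, part 1 of Lemma 3 gives $\mathrm{var}(g)\ge\mathrm{var}(\theta^{\rm T}\varepsilon)\ge1/\Lambda$.

If $\kappa>0$, then (2) and (5) determine $g_0$ up to a constant, which is fixed by $E\eta=0$. If $\kappa=0$, there are distinct $s$-sparse vectors $\beta,\beta'$ with $(\beta-\beta')^{\rm T}F(z)=0$ almost surely. The pairs $(\beta^{\rm T}x,\eta)$ and $(\beta'^{\rm T}x,\eta+(\beta-\beta')^{\rm T}\varepsilon)$ then generate the same data, and both satisfy Assumption 1. ∎

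### Section C: Proof of Theorem 2

Rescaling $y$, $g_0$ and $\mathcal G$, we may take $B=1$. Condition on the data in $I_0$, and put $u=t+\log(12|\mathcal G|)$. Since $|\widehat g-g_0|\le4$ and $\kappa\le\nu^2$, the result is trivial unless $\delta\le1$ and $u\le m$. We assume both.

Let $g^*$ minimize $\mathrm{var}(g-g_0)$ over $\mathcal G$, and call the minimum $a^2$. Fix $g\in\mathcal G$ and define
$$
f=g-g^*-E\{g(x)-g^*(x)\},\qquad b=g_0-\frac{g+g^*}2,\qquad\xi=\eta+b(x),
$$
$$
R^2=\delta^2\|f\|+\delta^4,\qquad V^2=\|Tf\|^2+a^2+R^2.
$$
The function $f$ depends on a set $S$ of at most $2s$ coordinates. Vectors that enter $f$ or multiply $\nabla f$ are restricted to $S$. Since $Tb=T(g_0-g^*)-Tf/2$ and $\|T(g_0-g^*)\|\le a$,
$$
\|Tb\|\le a+\|Tf\|,\qquad E(Tb\cdot Tf)\le a\|Tf\|-\tfrac12\|Tf\|^2.\tag{12}
$$
Moreover $E(\xi\mid z,\varepsilon)=H(\varepsilon)+Tb$ with $H=h+\bar b$. By Assumption 4 and Lemma 5, the test functions $\psi$ of (6) satisfy
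$$
|E\{H(\varepsilon)\,\partial_\theta^k\psi(\varepsilon_S)\}|\le C\|\psi(\varepsilon_S)\|\qquad(k=1,2).\tag{13}
$$

Let $\Delta_i=\widehat F(z_i)-F(z_i)$. Then $\widehat\varepsilon_i=\varepsilon_i-\Delta_i$ and $x_{ij}=\varepsilon_i+F(z_j)+\Delta_j-\Delta_i$. Since $\widehat T_i$ annihilates constants, $\Phi(g^*,g)=\Phi_1-\Phi_2$. Here $\Phi_1$ and $\Phi_2$ are the averages, over $i\in I_1$ and distinct $j,k\in I_2$, of
$$
\xi_i\{f(x_i)-f(x_{ij})+\nabla f(x_{ij})^{\rm T}(\Delta_j-\Delta_k)\}\qquad\text{and}\qquad\xi_i\nabla f(x_{ij})^{\rm T}(\varepsilon_j-\varepsilon_k),
$$
respectively.

*Step 1: the mean of $\Phi_1$.* Label the three units $i,j,k$ as $1,2,3$. Put
$$
\psi=f\{\cdot+F(z_2)\},\qquad D=\Delta_2-\Delta_1,\qquad D'=\Delta_2-\Delta_3.
$$
These objects are independent of $\varepsilon_1$, and $|D|,|D'|\le2\delta$. Write $\|\cdot\|_\varepsilon$ for the $L^2$ norm with the instruments held fixed, so that $E\|\psi(\varepsilon_1)\|_\varepsilon^2=\|f\|^2$. The kernel of $\Phi_1$ is $\xi_1(Q_0+Q_1)$, where
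$$
Q_0=f(x_1)-\psi(\varepsilon_1),\qquad Q_1=\psi(\varepsilon_1)-\psi(\varepsilon_1+D)+\nabla\psi(\varepsilon_1+D)^{\rm T}D'.
$$
We have $\|Q_0\|^2=2\|Tf\|^2$. Lemma 4, applied with the instruments fixed, gives $\|Q_1\|^2\le CR^2$.

Since $E(Q_0\mid\varepsilon_1)=0$ and $E(Q_0\mid z_1,\varepsilon_1)=Tf$,
$$
E\Phi_1=E(Tb\cdot Tf)+E(Tb\cdot Q_1)+E\{H(\varepsilon_1)Q_1\}.
$$
The middle term is at most $C\|Tb\|R$. For the last term, let $G(v)=E\{H(\varepsilon_1)\psi(\varepsilon_1+v)\mid z_2\}$. By (13) and Lemma 4,
$$
\|\nabla^2G(v)\|_{\rm op}\le C\{\|\psi(\varepsilon_1)\|_\varepsilon+\delta^2\}\qquad(|v|\le2\delta).
$$
By Taylor's formula, the conditional mean
$$
E\{H(\varepsilon_1)Q_1\mid z_1,z_2,z_3\}=G(0)-G(D)+\nabla G(D)^{\rm T}D'
$$
differs from $\nabla G(0)^{\rm T}(D'-D)$ by at most $C\delta^2\{\|\psi(\varepsilon_1)\|_\varepsilon+\delta^2\}$. The vector $\nabla G(0)$ depends only on $z_2$, while $D'-D=\Delta_1-\Delta_3$ is centered and independent of $z_2$. Hence $|E\{H(\varepsilon_1)Q_1\}|\le CR^2$. With (12), this gives
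$$
E\Phi_1\le-\tfrac14\|Tf\|^2+C(a^2+R^2).\tag{14}
$$

*Step 2: the fluctuation of $\Phi_1$.* We have $|Q_0+Q_1|\le C$ and $E(|\xi|^k\mid z,\varepsilon)\le k!\,C^k$. The $k$th absolute moment of the kernel is therefore at most $k!\,C^kV^2$ for $k\ge2$. The statistic $\Phi_1$ is an average, over orderings of $I_1$ and $I_2$, of means of $\lfloor m/2\rfloor$ independent copies of the kernel. By Lemma 2, with probability at least $1-2e^{-u}$,
$$
|\Phi_1-E\Phi_1|\le C\big(V\sqrt{u/m}+u/m\big).\tag{15}
$$

*Step 3: the term $\Phi_2$.* Let $W_j=m^{-1}\sum_{i\in I_1}\xi_i\nabla f(x_{ij})$, and let $\overline W$ be the average of the $W_j$ over $j\in I_2$. Then
$$
\Phi_2=\frac1{m-1}\sum_{j\in I_2}(W_j-\overline W)^{\rm T}\varepsilon_j.
$$
The $W_j$ depend on the units in $I_2$ only through their instruments, so they are independent of $(\varepsilon_j)_{j\in I_2}$. We first bound their dispersion.

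Put $W(z_2)=E\{\xi_1\nabla\psi(\varepsilon_1+D)\mid z_2\}$ and $W_*=E\{H(\varepsilon)\nabla\bar f(\varepsilon)\}$. Both are bounded in norm by $C$, and
$$
W(z_2)-W_*=E\{Tb\,\nabla\psi(\varepsilon_1+D)\mid z_2\}+E\big[H(\varepsilon_1)\nabla\{\psi(\cdot+D)-\bar f\}(\varepsilon_1)\mid z_2\big].
$$
The first term has norm at most $2\|Tb\|$. To bound the second, apply (13) with $k=1$, holding $z_1$ and $z_2$ fixed. Using also Lemma 4 and $\|\psi(\varepsilon_1)-\bar f(\varepsilon_1)\|=\|Tf\|$, we obtain
$$
E|W(z_2)-W_*|^2\le C\|Tb\|^2+C\|\psi(\varepsilon_1+D)-\bar f(\varepsilon_1)\|^2\le CV^2.
$$
By Lemma 2, each of the following bounds holds with probability at least $1-2e^{-u}$:
$$
\frac1m\sum_j|W(z_j)-W_*|^2\le C\Big(V^2+\frac um\Big),\qquad\frac1m\sum_j|W_j-W(z_j)|^2\le\frac{Cu}m,\qquad\frac1m\sum_i|\xi_i|\le C.
$$
For the middle bound, condition on $(z_j)_{j\in I_2}$. The arrays $\{\xi_i\nabla f(x_{ij})\}_{j\in I_2}$ are then independent over $i$, and their size is at most $2|\xi_i|$ in the Euclidean norm $(m^{-1}\sum_j|\cdot_j|^2)^{1/2}$.

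On these three events, $m^{-1}\sum_j|W_j-\overline W|^2\le C(V^2+u/m)$ and $\max_j|W_j|\le C$. Apply Lemma 2 once more, conditionally on the $W_j$, using the moment bound for $\theta^{\rm T}\varepsilon_j$. With total probability at least $1-8e^{-u}$,
$$
|\Phi_2|\le C\big(V\sqrt{u/m}+u/m\big).\tag{16}
$$

*Step 4: conclusion.* By Lemma 2, with probability at least $1-2e^{-u}$, the average of $y_i-g(x_i)$ over $I_1$ is within $C\sqrt{u/m}$ of $E\{g_0(x)-g(x)\}$. Take a union bound over $g\in\mathcal G$. With probability at least $1-e^{-t}$, this bound and (15)–(16) hold for every $g$. Combining them with (14) gives
$$
\Phi(g^*,g)\le-\tfrac18\|Tf\|^2+C\big(a^2+u/m+\delta^2\|f\|+\delta^4\big).\tag{17}
$$
Assumption 3 has not been used so far.

Let $\lambda_0\le1$ be the lower bound in (5), so that $\|Tf\|^2\ge\lambda_0\|f\|^2$. Since $C\delta^2\|f\|\le\lambda_0\|f\|^2/16+4C^2\delta^4/\lambda_0$, inequality (17) implies
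$$
\Phi(g^*,g)\le-\frac{\lambda_0}{16}\mathrm{var}(g-g^*)+\mathcal E,\qquad\mathcal E=C\Big(a^2+\frac um+\frac{\delta^4}{\lambda_0}\Big).\tag{18}
$$
The statistic $\Phi$ is antisymmetric, so (3) and (18) give
$$
-\Phi(g^*,\widetilde g)=\Phi(\widetilde g,g^*)\le\max_g\Phi(\widetilde g,g)\le\max_g\Phi(g^*,g)\le\mathcal E.
$$
Using (18) with $g=\widetilde g$, we obtain $\mathrm{var}(\widetilde g-g^*)\le32\mathcal E/\lambda_0$. Truncation can only reduce the error of $\widehat c$, and so
$$
\|\widehat g-g_0\|^2\le2a^2+64\mathcal E/\lambda_0+Cu/m.
$$
This proves (7). ∎

### Section D: Proofs of the results in Section 4

In this section, $\lesssim$ and $\gtrsim$ hide constants of the kind allowed in Section 4. We use the classical bound that $\mathcal H^\alpha$ on a unit cube of $\mathbb R^k$ has supremum-norm entropy $\lesssim\tau^{-k/\alpha}$ at radius $\tau$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

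**Proof of Lemma 1.** Take a supremum-norm net of radius $n^{-\gamma/2}$ inside $C_0\mathcal H^d([-1,1])$. Form all sums of at most $r$ of its members, applied to distinct instruments. The resulting set has log-cardinality $\lesssim n^{1-\gamma}+\log q$. Let $\widehat F_\ell$ be the least squares fit of $x_\ell$ over this set.

For a candidate $F_\ell+a$, the excess loss is $a(z)^2-2\varepsilon_\ell a(z)$. It has mean $\|a\|^2$ and satisfies the condition of Lemma 2 with $v\lesssim\|a\|$ and $b\lesssim1$. By a union bound, with probability at least $1-1/n$, its sample mean is within $\|a\|^2/2+Ce_n$ of $\|a\|^2$ for all candidates and all $\ell$. Comparison with the best candidate gives $\max_\ell\|\widehat F_\ell-F_\ell\|^2\lesssim e_n$.

We may assume $e_n\le1$, since all the functions are bounded. Write $\widehat F_\ell-F_\ell=a_0+\sum_{j\in J}a_j(z_j)$, where $a_0$ is a constant, the $a_j$ are centered and $|J|\le2r$. Assumption 5 gives $a_0^2+\sum_j\int a_j^2\lesssim e_n$. The $a_j$ lie in a fixed Hölder ball of order $d$, so the Gagliardo–Nirenberg inequality gives
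$$\sup|a_j|\lesssim\Big(\int a_j^2\Big)^{\gamma/2}\lesssim e_n^{\gamma/2}.$$
Therefore $\delta^2\lesssim s\,e_n^\gamma$. ∎

**Proof of Theorem 3.** Equip $\mathcal H^\alpha(\mathbb R^k)$ with the weighted norm $\sup_v|G(v)|/(1+|v|)^{\alpha+1}$. On the unit cube at $a\in\mathbb Z^k$, use a supremum-norm cover with radius of order $\tau(1+|a|)^{\alpha+1}$. Since $\sum_a(1+|a|)^{-(\alpha+1)k/\alpha}<\infty$, the whole ball splits into cells of weighted diameter at most $\tau$ whose log-number is $\lesssim\tau^{-k/\alpha}$.

Partition each of the classes (a)–(c) according to the support $S$ and the cells containing $G$ or the $G_\ell$. In case (c), also partition the unit sphere of $\mathbb R^S$ into at most $(C\sqrt n)^s$ cells of diameter $n^{-1/2}$ for $\theta$. Let $\mathcal G$ contain one member of the class from each nonempty cell. This set does not depend on the law of the data.

For an $s$-sparse unit vector $\theta$, the variable $\theta^{\rm T}x$ has bounded moments of each order, by Assumptions 2 and 3. The weighted norm therefore dominates the relevant $L^2$ norms, and we obtain the following bounds.

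| Class | $\min_{g\in\mathcal G}\mathrm{var}(g-g_0)\lesssim$ | $\log\lvert\mathcal G\rvert\lesssim$ |
|---|---|---|
| (a) | $\tau^2$ | $\tau^{-s/\alpha}+s\log(ep/s)$ |
| (b) | $s\tau^2$ | $s\tau^{-1/\alpha}+s\log(ep/s)$ |
| (c) | $\tau^2+1/n$ | $\tau^{-1/\alpha}+s\log(ep/s)+s\log n$ |

In case (b), the variance bound uses Lemma 6. In case (c), it uses $|G'|\le1$, and $\log n\lesssim\log(ep/s)$ by assumption.

Choose $\tau=n^{-\alpha/(2\alpha+s)}$ in case (a) and $\tau=n^{-\alpha/(2\alpha+1)}$ otherwise. Integrate (7) over $t$ and apply Lemma 1. The exceptional event of that lemma contributes at most $16B^2/n\lesssim\mathcal R(n)/\kappa$. ∎

**Proof of Theorem 4.** Let $F(z)=z$ and $\varepsilon\sim N(0,I_p)$. Let the $z_j$ be independent, equal to zero with probability $1-3\kappa$, and otherwise uniform on $[-1,1]$. Then $\Sigma_F=\kappa I$, and
$$
\mathrm{var}\,\psi(z_j)\le E\{\psi(z_j)-\psi(0)\}^2\le\frac{3\kappa}2\int_{-1}^1\psi'^2\le E\psi'(z_j)^2.
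$$
By tensorization, $C_P(z)\le1$. Thus Assumptions 2, 3 and 5 hold as stated.

For an odd function $g\in\mathcal G_s(c_1)$, let $P_g$ be the law of the sample when $g_0=g$ and $\eta=c_1\zeta-g(\varepsilon)$, with $\zeta\sim N(0,1)$ independent of $(z,\varepsilon)$. Then $E\eta=0$ and Assumption 1 holds. By Lemma 5, Assumption 4 holds if $c_1$ is a small absolute constant. The law of $(x,z)$ does not depend on $g$, so
$$
\mathrm{KL}(P_g,P_0)=\frac{n\,\mathcal D(g)}{2c_1^2},\qquad\mathcal D(g)=E\{g(x)-g(\varepsilon)\}^2.
$$

For each of the two terms of $\mathcal R(n\kappa)$ we construct a family $\mathcal A$ of at least two odd functions with the following properties:

- their pairwise squared distances are $\gtrsim$ that term;
- $n\mathcal D(g)\lesssim\log|\mathcal A|$ for all $g\in\mathcal A$;
- they satisfy the bounds defining the class and $\mathcal G_s(c_1)$, up to a constant factor.

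Multiplying the family by a small constant puts it in the class and makes the divergences a small multiple of $\log|\mathcal A|$. Fano's inequality, or Pinsker's inequality if $|\mathcal A|=2$, then gives the lower bound.

*The selection term.* Let $\tau^2=s\log(ep/s)/(n\kappa)$, so that $\tau^2\le1/s$. By the sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10), there is a set of unit vectors $v$, each with $s$ entries equal to $s^{-1/2}$, with pairwise inner products at most $3/4$ and log-cardinality $\gtrsim s\log(ep/s)$.

In case (b), take $g_v=\tau\sum_\ell v_\ell\sin x_\ell$, which is bounded by $\tau\sqrt s\le1$. By independence and symmetry, $\|g_v-g_{v'}\|^2\gtrsim\tau^2$ and $\mathcal D(g_v)\le\tau^2\kappa$.

In cases (a) and (c), take $g_v=\tau\sin(v^{\rm T}x)$. Again $\mathcal D(g_v)\le\tau^2E(v^{\rm T}z)^2=\tau^2\kappa$. Given $z$ and $v'^{\rm T}\varepsilon$, the variable $v^{\rm T}x$ is normal with variance in $[7/16,1]$. Its sine thus has conditional variance bounded below, which gives $\|g_v-g_{v'}\|^2\gtrsim\tau^2$.

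*The smoothness term.* Let $k=s$ in case (a) and $k=1$ otherwise, and put $K=\lceil(n\kappa)^{1/(2\alpha+k)}\rceil$. Fix a nonzero smooth function $b$ supported in $(0,1)^k$, and define
$$
b_a(v)=K^{-\alpha}\{b(Kv-a)-b(-Kv-a)\},\qquad a\in\{0,\ldots,K-1\}^k.
$$
In cases (a) and (c), evaluate these functions at $(x_1,\ldots,x_k)$, which gives $m_0=K^k$ functions. In case (b), evaluate them at each of $x_1,\ldots,x_s$, which gives $m_0=sK$ functions. They are odd and mutually orthogonal. Each has squared norm $\gtrsim K^{-2\alpha-k}$, because the density of $(x_1,\ldots,x_k)$ is bounded below on $[-1,1]^k$.

The Varshamov–Gilbert lemma gives a family $\mathcal A$ of subset sums with $\log|\mathcal A|\gtrsim m_0$ and squared distances $\gtrsim m_0K^{-2\alpha-k}$. This is the order of the first term of $\mathcal R(n\kappa)$. Each $x_\ell$ differs from $\varepsilon_\ell$ with probability $3\kappa$, and in case (b) the contributions of different coordinates are independent and centered. Hence
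$$\mathcal D(g)\lesssim\kappa m_0K^{-2\alpha-k}\le m_0/n.$$

The Hölder bounds hold by construction. In case (b), the condition $s\mathcal R(n\kappa)\le1$ gives $sK^{-\alpha}\le1$. Since $\alpha\ge2$, it follows that $|g|\lesssim sK^{-\alpha}\le1$, $|\nabla g|\lesssim\sqrt s\,K^{1-\alpha}\le1$ and $\|\nabla^2g\|_{\rm op}\lesssim K^{2-\alpha}\le1$. ∎

### Section E: Proof of Theorem 5

Use the notation of Section C, where (17) was obtained without Assumption 3. Let $w=F_S(z)$, and take the coupling $(w,\widetilde w)$ independent of $\varepsilon$. Lemma 4, applied with $(w,\widetilde w)$ fixed, and the Cauchy–Schwarz inequality give
$$
\|f(\widetilde w+\varepsilon)-f(w+\varepsilon)\|^2\le C(\delta_0^2\|f\|+\delta_0^4).
$$
Theorem 1 gives $\lambda_0\,\mathrm{var}f(\widetilde w+\varepsilon)\le E\,\mathrm{var}\{f(\widetilde w+\varepsilon)\mid\varepsilon\}$. Applying the triangle inequality on both sides, we obtain
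$$
\lambda_0\|f\|^2\le4\|Tf\|^2+C(\delta_0^2\|f\|+\delta_0^4).
$$
Substitution into (17) yields (18), with a different numerical constant and with $\delta^4+\delta_0^4$ in place of $\delta^4$. The rest of Step 4 is unchanged.

For the second claim, let $z_1,\ldots,z_r$ be independent $\mathrm{Binomial}(2,1/2)$ variables. Put $\tau=(2/r)^{1/2}$, $F(z)=\tau\sum_j(z_j-1)$ and $\varepsilon\sim N(0,1)$. Tusnády's inequality (Bretagnolle and Massart, 1989) provides a standard normal $\widetilde w$ with $|F(z)-\widetilde w|\le\tau(1+\widetilde w^2/8)$. Hence $\delta_0^4\le Cr^{-2}$.

For a small absolute constant $c$, the function $g(x)=c\tau^2\sin(2\pi x/\tau)$ belongs to $\mathcal G_1(1)$. Because $F(z)\in\tau\mathbb Z$, we have $g(x)=g(\varepsilon)$. The models $(g_0,\eta)=(g,0)$ and $(g_0,\eta)=(0,g(\varepsilon))$ therefore generate identical data. Both satisfy Assumption 1, and both satisfy Assumption 4 by Lemma 5. Since $\|g\|^2\ge c'r^{-2}$, every estimator has risk at least $c'r^{-2}/4$ under one of them. ∎

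## References

Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207.

Bardet, J.-B., Gozlan, N., Malrieu, F. and Zitt, P.-A. (2018). Functional inequalities for Gaussian convolutions of compactly supported measures. *Bernoulli* 24.

Belloni, A., Hansen, C. and Newey, W. (2022). High-dimensional linear models with many endogenous variables. *J. Econometrics* 228.

Bobkov, S. and Ledoux, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* 107.

Borusyak, K. and Hull, P. (2023). Nonrandom exposure to exogenous shocks. *Econometrica* 91.

Bretagnolle, J. and Massart, P. (1989). Hungarian constructions from the nonasymptotic viewpoint. *Ann. Probab.* 17.

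Cao, Y., Lu, J. and Wang, L. (2023). On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.* 247.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Courtade, T., Fathi, M. and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. Henri Poincaré Probab. Stat.* 55.

Dembo, A., Kagan, A. and Shepp, L. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7.

Fan, Q., Guo, Z., Mei, Z. and Zhang, C.-H. (2023). Inference for nonlinear endogenous treatment effects accounting for high-dimensional covariate complexity. arXiv:2310.08063.

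Gold, D., Lederer, J. and Tao, J. (2020). Inference for high-dimensional instrumental variables regression. *J. Econometrics* 217.

Gunsilius, F. (2023). A condition for the identification of multivariate models with binary instruments. *J. Econometrics* 235. With corrigendum and addendum, arXiv:2607.01429.

Han, S. (2020). Nonparametric estimation of triangular simultaneous equations models under weak identification. *Quant. Econ.* 11.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Johnson, O. and Barron, A. (2004). Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields* 129.

Lin, W., Feng, R. and Li, H. (2015). Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. *J. Amer. Statist. Assoc.* 110.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

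Newey, W. and Powell, J. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.

Newey, W., Powell, J. and Vella, F. (1999). Nonparametric estimation of triangular simultaneous equations models. *Econometrica* 67.

Niu, Z., Gu, Y. and Li, W. (2022). Estimation and inference for high-dimensional nonparametric additive instrumental-variables regression. arXiv:2204.00111.

Ozabaci, D., Henderson, D. and Su, L. (2014). Additive nonparametric regression in the presence of endogenous regressors. *J. Bus. Econom. Statist.* 32.

Pinelis, I. and Sakhanenko, A. (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* 30.

Raskutti, G., Wainwright, M. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* 13.

Robinson, P. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56.

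Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Sunada, K. (2026). Closed-form estimation and uniform inference in additively separable triangular models with a nonseparable first stage. arXiv:2608.22605.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yang, Y. and Tokdar, S. (2015). Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.* 43.

Zhu, Y. (2018). Sparse linear models and $l_1$-regularized 2SLS with high-dimensional endogenous regressors and instruments. *J. Econometrics* 202.
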